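# No Relaxation Gap for Controlled Sweeping Processes via an Explicit Test Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chhatoi, Tanwani and Henrion showed that the optimal control of a differential inclusion with a normal cone term has the same value as a linear program over occupation measures. Their argument rests on the superposition principle. We give a short elementary proof, which inserts one explicit test function in the Liouville equation. The setting is theirs: a finite horizon with free endpoint, a compact convex constraint set moving in a Lipschitz manner, a bounded drift that is Lipschitz in the state, a compact control set, and a continuous cost. One estimate shows that the original problem, its Young measure relaxation and the linear program all have the same value, with no convexity assumption in the control. The same one-sided inequality that drives this proof also gives the convergence of the discrete-time values.**

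***Index Terms*—Sweeping process; Optimal control; Occupation measure; Relaxation gap; Smooth subsolution.**

## I. Introduction

An occupation measure relaxation replaces the trajectories of a control system by the nonnegative solutions of a linear equation. It is exact when these additional solutions do not lower the optimal cost. For systems kept in a moving convex set by a normal cone term, exactness is the main theorem of Chhatoi, Tanwani and Henrion [1]. This article gives a simpler proof.

The proof in [1] obtains an optimal measure by weak-$\star$ compactness and disintegrates it. It then applies the superposition principle [2, Theorem 8.2.1] to produce a probability measure on a space of curves; see also [3] for uncontrolled systems. A separate argument, using convexity and measurable selection, passes from Young measures to ordinary controls.

For systems without a normal cone, exactness goes back to the convex duality arguments of Lewis and Vinter [4], [5]. In [6], convexity is avoided by combining Bernard's superposition theorem [7] with the Filippov–Ważewski theorem. For systems with a normal cone, Edmond and Thibault [8] treat the Young measure relaxation. The closest predecessor of [1] is the work of Quincampoix and Serea [9], who study occupation measure formulations for reflection on a fixed set by approximation and duality.

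The ideas behind our proof are classical. Smooth Hamilton–Jacobi subsolutions are used to bound the linear program in [5], [10]. Regularization by quadratic inf-convolution and mollification comes from the theory of viscosity solutions, see e.g. [11]. Letting one motion copy the control of another, while monitoring their squared distance, is the guide method of Krasovskii and Subbotin [12]. We combine these devices in a formula that can be checked by differentiating along one trajectory.

### A. Problem Setting

Given $x_0\in S(0)$ and a nonempty compact set $U\subset\mathbb R^m$, consider the system

$$\dot x(t)\in f(x(t),u(t))-\mathcal N_{S(t)}(x(t)),\qquad x(0)=x_0. \tag{1}$$

Here $f$ is Borel measurable and, for $x\in S$,
$$\mathcal N_S(x)=\{\zeta:\langle\zeta,y-x\rangle\le0\ \text{ for all } y\in S\}.$$
A solution is an absolutely continuous curve with $x(t)\in S(t)$ that satisfies (1) almost everywhere. We work throughout under the first two assumptions of [1].

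**Assumption 1.** The sets $S(t)$ lie in a compact set $\Omega\subset\mathbb R^n$. For some $L_f>0$, all $x,y\in\Omega$ and all $u\in U$,
$$|f(x,u)|\le L_f(1+|x|),\qquad |f(x,u)-f(y,u)|\le L_f|x-y|.$$

**Assumption 2.** Each $S(t)$ is nonempty, closed and convex. For some $L_s\ge0$, the Hausdorff distance satisfies $d_H(S(t),S(s))\le L_s|t-s|$ for all $s,t\in[0,T]$.

For a continuous cost $\mathcal L$, the optimal value is

$$J^*(x_0)=\inf\int_0^T\mathcal L(x(t),u(t))\,\mathrm dt, \tag{2}$$

where the infimum is over measurable $u:[0,T]\to U$ and solutions $x$ of (1).

### B. Contribution

Under Assumptions 1 and 2, we prove the following.

- Problem (2), its Young measure relaxation and its occupation measure relaxation have the same value (Theorem 1). This contains the main theorem [1, Theorem 3], as well as [1, Theorem 2].
- The values of the discrete-time linear programs converge to this value (Theorem 2 and Corollary 1). This recovers [1, Theorem 6 and Corollary 1].

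The convexity of $U$, $f(x,U)$ and $\mathcal L(x,\cdot)$, which is assumed in [1], is not needed. We use no superposition principle, compactness of measures, disintegration, measurable selection, duality theorem or comparison principle. Beyond elementary analysis, the only result we quote is that (1) has a solution when the control is constant.

### C. Outline

Section II states the two relaxations and contains the whole proof of their exactness. Section III treats the discrete-time problem, with one error estimate deferred to the Appendix.

### D. Notation

We write $\mathcal M_+(X)$ for the finite nonnegative Borel measures on $X$, and $\mathcal P(X)$ for the probability measures. The symbol $\#$ denotes push-forward. We set
$$F=\sup_{\Omega\times U}|f|,\qquad M=F+L_s,\qquad D=\operatorname{diam}\Omega,\qquad \|\mathcal L\|=\max_{\Omega\times U}|\mathcal L|,$$
$$\mathfrak B=\{(t,x,\zeta): t\in[0,T],\ x\in S(t),\ \zeta\in\mathcal N_{S(t)}(x)\}.$$

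For each $\varepsilon>0$ we fix $K_\varepsilon\ge0$ such that

$$|\mathcal L(x,u)-\mathcal L(y,u)|\le\varepsilon+K_\varepsilon|x-y|^2\qquad(x,y\in\Omega,\ u\in U). \tag{3}$$

Such a constant exists. By uniform continuity there is $\theta>0$ such that the left side is at most $\varepsilon$ when $|x-y|\le\theta$, and then $K_\varepsilon=2\|\mathcal L\|/\theta^2$ will do.

## II. Exactness of the Continuous-Time Relaxations

We recall the relaxed problems and record two elementary estimates in Lemma 1. Lemma 2 constructs the test function, and Theorem 1 follows by integration.

### A. Young measures and occupation measures

The Young measure relaxation is

$$J_r^*(x_0)=\inf\int_0^T\!\!\int_U\mathcal L(x(t),u)\,\mathrm d\omega(u|t)\,\mathrm dt. \tag{4}$$

The infimum is over absolutely continuous curves with $x(0)=x_0$ and $x(t)\in S(t)$, and over measurable families $\omega(\cdot|t)\in\mathcal P(U)$ and $\eta(\cdot|t)\in\mathcal P(\mathcal N_{S(t)}(x(t)))$, such that

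$$\dot x(t)=\int_U f(x(t),u)\,\mathrm d\omega(u|t)-\int\zeta\,\mathrm d\eta(\zeta|t)\quad\text{a.e.}$$

The occupation measure relaxation is

$$J_o^*(x_0)=\inf\int\mathcal L(x,u)\,\mathrm d\mu(t,x,\zeta,u). \tag{5}$$

Here $\mu\in\mathcal M_+(\mathfrak B\times U)$ and $\mu_T\in\mathcal M_+(S(T))$ must satisfy the Liouville equation

$$\int\big[\partial_t\phi+\langle\nabla_x\phi,f(x,u)-\zeta\rangle\big]\,\mathrm d\mu=\int\phi(T,\cdot)\,\mathrm d\mu_T-\phi(0,x_0) \tag{6}$$

for all $\phi\in\mathcal C^1([0,T]\times\mathbb R^n)$. The choices $\phi=1$ and $\phi=t$ show that $\mu_T$ has mass $1$ and $\mu$ has mass $T$. The existence of the integral in (6) for the coordinate functions $\phi=x_i$ gives $\int|\zeta|\,\mathrm d\mu<\infty$.

### B. Trajectories with step controls

Extend the constraint to $I=[0,T+1]$ by setting $S(t)=S(T)$ for $t>T$. We need the following special case of the existence theorem for perturbed sweeping processes.

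**Proposition 1** ([8])**.** *Let $S$ satisfy Assumption 2 on a compact interval, and let $g:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz. From every point of the initial set there starts an absolutely continuous curve $y$, defined on the whole interval, with $y(t)\in S(t)$ and $\dot y\in g(y)-\mathcal N_{S(t)}(y)$ a.e.*

This applies to $g=f(\cdot,u)$, extended from $\Omega$ to a bounded Lipschitz map.

A *process* is a pair $p=(y,v)$, where $v:I\to U$ is a right-continuous step function with finitely many jumps and $y$ solves (1) on $I$ with control $v$. By Proposition 1 and concatenation, every such $v$ belongs to a process. For the same reason, any process can be stopped at a time $s$ and continued with any constant control. Let

$$J_s^*(x_0)=\inf_{p=(y,v)}\int_0^T\mathcal L(y(r),v(r))\,\mathrm dr .$$

Call $r\in(0,T+1)$ *regular* for $p$ if $\dot y(r)$ exists and
$$\xi(r):=f(y(r),v(r))-\dot y(r)\in\mathcal N_{S(r)}(y(r)).$$
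Almost every $r$ is regular.

**Lemma 1.** *Let $r$ be regular for a process $(y,v)$.*

*(i) We have $|\xi(r)|\le M$. In particular, $y$ is $(F+M)$-Lipschitz.*

*(ii) Let $(t,x,\zeta)\in\mathfrak B$ and $u=v(r)$. If $|r-t|\le\delta$ and $|z-x|\le\delta$, then*

$$|x-y(r)|^2\le|z-y(r)|^2+2D\delta, \tag{7}$$

$$\langle z-y(r),\,f(x,u)-\zeta-\dot y(r)\rangle\le L_f|z-y(r)|^2+C_0\delta(1+|\zeta|), \tag{8}$$

*where $C_0=2L_fD+2F+(1+L_s)(1+M)$.*

*Proof.* Let $t_1,t_2\in I$, $x_1\in S(t_1)$, $x_2\in S(t_2)$ and $\nu\in\mathcal N_{S(t_1)}(x_1)$. The point $x_2$ is within $L_s|t_2-t_1|$ of a point of $S(t_1)$, so

$$\langle\nu,x_2-x_1\rangle\le L_s|t_2-t_1|\,|\nu|. \tag{9}$$

Below, $y$, $\dot y$ and $\xi$ are evaluated at $r$ unless indicated otherwise.

(i) By (9), $\langle\xi,y(r-h)-y(r)\rangle\le L_sh|\xi|$ for small $h>0$. Hence $-\langle\xi,\dot y\rangle\le L_s|\xi|$, and
$$|\xi|^2=\langle\xi,f(y,v(r))-\dot y\rangle\le M|\xi|.$$

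(ii) Inequality (7) follows from $|z-y|^2\ge|x-y|^2+2\langle x-y,z-x\rangle$. Put
$$b=f(x,u)-\zeta-\dot y=f(x,u)-f(y,u)-\zeta+\xi.$$
Applying (9) to $\zeta$ and to $\xi$ gives
$$\langle x-y,b\rangle\le L_f|x-y|^2+L_s\delta(|\zeta|+M).$$
Also $\langle z-x,b\rangle\le\delta(2F+M+|\zeta|)$. Adding these two bounds and using (7) yields (8). □

### C. The test function

We charge each process the cost it has incurred so far, plus a penalty for its distance to a given point, and then minimize over processes. The weight of the penalty decays in time. This decay absorbs both the separation of trajectories and the difference of their running costs.

**Lemma 2.** *For every $\varepsilon>0$ there is a smooth function $\phi$ on $[0,T]\times\mathbb R^n$ such that*

$$\phi(0,x_0)\le\varepsilon,\qquad \phi(T,\cdot)\ge J_s^*(x_0)-\varepsilon\ \text{ on } S(T), \tag{10}$$

*and, on $\mathfrak B\times U$,*

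$$\partial_t\phi(t,x)+\langle\nabla_x\phi(t,x),f(x,u)-\zeta\rangle\le\mathcal L(x,u)+\varepsilon(2+|\zeta|). \tag{11}$$

*Proof.* We define a Lipschitz function, bound its increments, and mollify it.

1) *Definition*: Let $a(s)=K_\varepsilon e^{(2L_f+1)(T+1-s)}$, so that $a\ge K_\varepsilon$ and $\dot a=-(2L_f+1)a$ on $I$. For a process $p=(y,v)$ and $(s,z)\in I\times\mathbb R^n$, put

$$\Phi_p(s,z)=\int_0^s\mathcal L(y(r),v(r))\,\mathrm dr+a(s)\,|z-y(s)|^2,\qquad W=\inf_p\Phi_p. \tag{12}$$

Clearly

$$W(0,x_0)=0,\qquad W(T,\cdot)\ge J_s^*(x_0). \tag{13}$$

By Lemma 1(i), on each bounded set the functions $\Phi_p$ are bounded and Lipschitz, uniformly in $p$. Thus $W$ is finite and Lipschitz on bounded sets.

2) *Bound on increments*: Fix $\delta\in(0,1]$ and $(t,x,\zeta,u)\in\mathfrak B\times U$. Set
$$w=f(x,u)-\zeta,\qquad Q=(t,t+\delta)\times\{z:|z-x|<\delta\},$$
$$R=\mathcal L(x,u)+\varepsilon+2a(0)(D+C_0)\,\delta\,(1+|\zeta|).$$
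We claim that, whenever $h>0$ and both $(s,z)$ and $(s+h,z+hw)$ lie in $Q$,

$$W(s+h,z+hw)\le W(s,z)+hR. \tag{14}$$

Stopping a process at time $s$ and continuing it with the constant control $u$ does not change $\Phi_p(s,z)$. So $W(s,z)$ is already the infimum over processes with $v=u$ on $[s,T+1]$.

Take any such process. For $r\in[s,s+h]$, put $z_r=z+(r-s)w$ and $e=z_r-y(r)$. Since $Q$ is convex, $(r,z_r)\in Q$. At every regular $r\in(s,s+h)$,

$$\frac{\mathrm d}{\mathrm dr}\Phi_p(r,z_r)=\mathcal L(y(r),u)+2a\langle e,w-\dot y(r)\rangle-(2L_f+1)\,a|e|^2,$$

where $a=a(r)$. By (3), (7) and $K_\varepsilon\le a$, the first term satisfies
$$\mathcal L(y(r),u)\le\mathcal L(x,u)+\varepsilon+a|e|^2+2aD\delta.$$
By (8), the second satisfies
$$2a\langle e,w-\dot y(r)\rangle\le2L_f\,a|e|^2+2aC_0\delta(1+|\zeta|).$$
The terms in $|e|^2$ cancel, so the derivative is at most $R$. Integrating over $[s,s+h]$ gives
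$$W(s+h,z+hw)\le\Phi_p(s+h,z+hw)\le\Phi_p(s,z)+hR.$$
Taking the infimum over these processes proves (14).

3) *Mollification*: Let $\rho$ be a smooth probability density with compact support in $(0,\delta)\times\{|z|<\delta\}$. Define the smooth function
$$\phi(t,x)=\iint W(t+\sigma,x+z)\,\rho(\sigma,z)\,\mathrm d\sigma\,\mathrm dz.$$
Fix $(t,x,\zeta,u)$ as in step 2. For all small $h>0$, inequality (14) applies at every point $(t+\sigma,x+z)$ with $(\sigma,z)\in\operatorname{supp}\rho$. Averaging gives $\phi(t+h,x+hw)\le\phi(t,x)+hR$, and hence
$$\partial_t\phi(t,x)+\langle\nabla_x\phi(t,x),w\rangle\le R.$$

Neither $W$ nor $a$ depends on $\delta$. We may therefore choose $\delta$ so small that $2a(0)(D+C_0)\delta\le\varepsilon$ and $|\phi-W|\le\varepsilon$ on $[0,T]\times\Omega$. The first condition gives (11). The second, together with (13), gives (10). □

### D. Absence of a relaxation gap

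**Theorem 1.** *Let Assumptions 1 and 2 hold, with $U$ compact and $\mathcal L$ continuous. For every $x_0\in S(0)$,*
$$J_o^*(x_0)=J_r^*(x_0)=J^*(x_0)=J_s^*(x_0).$$

*Proof.* (Proof of $J_o^*\le J_r^*\le J^*\le J_s^*$): Step controls are measurable, and a solution of (1) is admissible in (4) with Dirac measures $\omega$ and $\eta$. This gives the last two inequalities.

Now let $(x,\omega,\eta)$ be admissible in (4). The barycenter $\bar\zeta(t)=\int\zeta\,\mathrm d\eta(\zeta|t)$ lies in the closed convex cone $\mathcal N_{S(t)}(x(t))$. It is integrable in $t$, because $\dot x$ is integrable and $f$ is bounded. By the chain rule, the measures

$$\mathrm d\mu=\mathrm dt\;\delta_{x(t)}(\mathrm dx)\,\delta_{\bar\zeta(t)}(\mathrm d\zeta)\,\omega(\mathrm du|t),\qquad\mu_T=\delta_{x(T)} \tag{15}$$

satisfy (6). They have the same cost as $(x,\omega,\eta)$, so $J_o^*\le J_r^*$.

(Proof of $J_s^*\le J_o^*$): Let $(\mu,\mu_T)$ be any feasible pair for (5). Inserting the function of Lemma 2 in (6) gives

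$$J_s^*(x_0)-2\varepsilon\le\int\phi(T,\cdot)\,\mathrm d\mu_T-\phi(0,x_0)\le\int\mathcal L\,\mathrm d\mu+\varepsilon\int(2+|\zeta|)\,\mathrm d\mu.$$

The last integral is finite and independent of $\varepsilon$. Letting $\varepsilon\to0$ yields $J_s^*(x_0)\le\int\mathcal L\,\mathrm d\mu$. □

*Remark 1.* The feasible set in [1, (23)] also carries mass bounds and a bound $\int|\zeta|\,\mathrm d\mu\le C_\eta$. The mass bounds follow from (6). The constant $C_\eta$ is required there to dominate $\int_0^T\!\int|\zeta|\,\mathrm d\eta\,\mathrm dt$ for admissible triplets, so the measures (15) respect it by Jensen's inequality. Our lower bound holds for every solution of (6). Theorem 1 is therefore valid with or without these constraints.

## III. Convergence of the Discrete-Time Values

Let $\tau=T/N$, $t_k=k\tau$ and $S_k=S(t_k)$. Writing $P_S$ for the projection onto $S$, the time-stepping scheme [1, (31)] is

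$$x_{k+1}=G_k(x_k,u_k):=P_{S_{k+1}}\big(x_k+\tau f(x_k,u_k)\big). \tag{16}$$

Let $J_\tau^*(x_0)$ be the infimum of $\tau\sum_{k=0}^{N-1}\mathcal L(x_k,u_k)$ over $u_0,\dots,u_{N-1}\in U$. With $\pi(x,u)=x$, the corresponding linear program is

$$\begin{aligned}J_{o,\tau}^*(x_0)=\inf\ \ &\tau\sum_{k=0}^{N-1}\int\mathcal L\,\mathrm d\mu_k\\ \text{s.t.}\ \ &\mu_k\in\mathcal P(S_k\times U)\quad(0\le k\le N),\\ &\pi_\#\mu_0=\delta_{x_0},\quad\pi_\#\mu_{k+1}=(G_k)_\#\mu_k\quad(0\le k<N).\end{aligned} \tag{17}$$

The sums in [1] run over $0\le k\le N$ or $1\le k\le N$. This changes the values by at most $2\tau\|\mathcal L\|$ and does not affect their limits.

The next lemma is a form of the usual error estimate for Moreau's catching-up scheme [13]. It is derived from (8) in the Appendix.

**Lemma 3.** *Let $(y,v)$ be a process, and let $q$ be the number of intervals $(t_k,t_{k+1})$, $0\le k<N$, that contain a jump of $v$. Let $(x_k)$ solve (16) with $u_k=v(t_k)$. For every $\varepsilon>0$,*

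$$\Big|\tau\sum_{k=0}^{N-1}\mathcal L(x_k,u_k)-\int_0^T\mathcal L(y,v)\,\mathrm dr\Big|\le T\varepsilon+C_1(1+K_\varepsilon)(1+q)\tau,$$

*where $C_1$ depends only on $T,F,D,L_f,L_s$ and $\|\mathcal L\|$.*

**Theorem 2.** *Under the hypotheses of Theorem 1, $J_{o,\tau}^*(x_0)=J_\tau^*(x_0)$ for every $\tau=T/N$, and this value converges to $J_o^*(x_0)$ as $\tau\to0$.*

*Proof.* 1) *No gap in discrete time*: We use the standard dynamic programming argument, see e.g. [14]. Put $V_N=0$ and
$$V_k(x)=\inf_{u\in U}\big\{\tau\mathcal L(x,u)+V_{k+1}(G_k(x,u))\big\},\qquad x\in S_k,$$
so that $V_0=J_\tau^*$. The maps $G_k(\cdot,u)$ are Lipschitz uniformly in $u$. By (3) and backward induction, each $V_k$ is continuous. For measures feasible in (17),
$$\int V_k\,\mathrm d\mu_k\le\tau\int\mathcal L\,\mathrm d\mu_k+\int V_{k+1}\,\mathrm d\mu_{k+1}.$$
Summing over $k$ gives $J_\tau^*\le J_{o,\tau}^*$. Dirac measures along (16) give the reverse inequality.

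2) *Convergence*: Every sequence $(u_k)$ comes from a process with $q=0$. Lemma 3 thus gives
$$J_s^*\le J_\tau^*+T\varepsilon+C_1(1+K_\varepsilon)\tau.$$
Letting $\tau\to0$ and then $\varepsilon\to0$, we get $J_s^*\le\liminf J_\tau^*$.

Conversely, fix a process. For every $\tau$, the number $q$ is at most the number of jumps of its control. By Lemma 3, $\limsup J_\tau^*$ is at most the cost of this process, and hence $\limsup J_\tau^*\le J_s^*$. Finally, $J_s^*=J_o^*$ by Theorem 1. □

**Corollary 1.** *Under the same hypotheses, $J_{o,\tau}^*\to J_o^*$ in $L^1(\lambda)$ for every $\lambda\in\mathcal P(S(0))$.*

*Proof.* The functions $J_{o,\tau}^*=V_0$ are continuous, are bounded by $T\|\mathcal L\|$, and converge pointwise to $J_o^*$. Dominated convergence applies. □

## IV. Conclusion

For the free-endpoint problem (2) under Assumptions 1 and 2, the mollified function (12) shows directly that no solution of the Liouville equation costs less than the infimum over step controls. The Young measure value and the original value lie between these two quantities, so they need no separate argument. The method concerns optimal values only. Unlike the superposition principle, it does not decompose a feasible measure into trajectories.

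## Appendix: Proof of Lemma 3

The constants in $O(\cdot)$ depend only on the quantities listed in the lemma. Put $d_k=|x_k-y(t_k)|^2$, so that $d_0=0$. For fixed $k$ and $r\in[t_k,t_{k+1}]$, put
$$z_r=x_k+(r-t_k)f(x_k,u_k),\qquad g(r)=|z_r-y(r)|^2.$$
Then $g(t_k)=d_k$. The projection onto $S_{k+1}$ is nonexpansive and fixes $y(t_{k+1})$, so $d_{k+1}\le g(t_{k+1})$.

Suppose that $v$ has no jump in $(t_k,t_{k+1})$. Apply (8) with $(t,x,\zeta)=(t_k,x_k,0)$ and $\delta=(1+F)\tau$. This gives $\dot g\le2L_fg+O(\tau)$ a.e., and hence
$$d_{k+1}\le e^{2L_f\tau}\big(d_k+O(\tau^2)\big).$$

On each of the other $q$ intervals, $|\dot g|\le2(D+FT)(2F+M)$ a.e., so $d_{k+1}\le d_k+O(\tau)$. Iterating these bounds, we obtain for all $k\le N$
$$d_k\le e^{2L_fT}\big(N\,O(\tau^2)+q\,O(\tau)\big)=O((1+q)\tau).$$

Since $y$ is $(F+M)$-Lipschitz, also $|x_k-y(r)|^2=O((1+q)\tau)$ for $r\in[t_k,t_{k+1}]$. On the open intervals without a jump, (3) therefore gives
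$$|\mathcal L(x_k,u_k)-\mathcal L(y(r),v(r))|\le\varepsilon+K_\varepsilon\,O((1+q)\tau).$$
On the remaining intervals, whose total length is $q\tau$, the left side is at most $2\|\mathcal L\|$. Integrating over $[0,T]$ proves the lemma. □
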